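# Beyond σ-Separation: A Sharp Markov Property for Structural Causal Models with Cycles and Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forré and Mooij proved that σ-separation implies conditional independence in every modular structural causal model (mSCM). We strengthen this theorem. Each strongly connected component receives a *gain set*, which for smooth mechanisms consists of the variables on which the Jacobian of the component depends. Gain sets define a graphical criterion, *γ-separation*, that has σ-separation and d-separation as its extreme cases. We prove that γ-separation implies conditional independence in every mSCM, without assuming smoothness or densities. We also prove a converse. Take any analytic contractive mechanisms satisfying mild growth bounds. After almost every linear perturbation, and for almost every choice of independent Gaussian noise, the conditional independences are exactly the γ-separations, also under randomized interventions. This determines when σ-faithfulness is generic in such a family and when it is impossible.

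## 1 INTRODUCTION

Not every feedback loop is equally non-linear. A loop may contain one saturating element among linear ones, or its noise may enter additively, or its coefficients may depend on a few outside variables. The available graphical Markov properties make no use of these differences.

For cyclic models, d-separation is known to be valid in the linear case [16, 10] and, under a solvability condition, in the discrete case [15, 14, 6]. The current formulations are in [3, Theorem 6.3], where the linear case assumes a noise density; see also [2]. Spirtes [16] showed that d-separation fails for non-linear feedback, traced the failure to a Jacobian determinant, and proposed a criterion based on a collapsed graph. Forré and Mooij [6, 7] developed this into σ-separation and proved it valid for all mSCMs [7, Theorem 2.14]. They conjectured that generic non-linear mSCMs have no further independences [7, Remark 2.16]. Such genericity results exist for acyclic models [12, 1], and their absence for σ-separation is noted in [13].

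The closest earlier work is that of Dadgostari and Nazemi [4]. On a four-node graph with one two-cycle, for smooth models with densities, they show that an independence missed by σ-separation holds when the loop gain is a function of the conditioning variables [4, Theorem 4]. They also give sufficient conditions that take a conditional independence between noise blocks as a hypothesis [4, Theorems 8 and 9]. The idea that the Jacobian governs the question is thus due to [16, 4].

Our first contribution is a graphical criterion for arbitrary graphs, with a Markov property that contains the σ-separation criterion as its weakest instance (Theorem 2.6). For smooth mechanisms and additive noise with a density, this property can be read from Spirtes' change of variables. Our proof uses a sufficient statistic instead, and covers measurable mechanisms and arbitrary noise. It shows, for example, that d-separation remains valid when each component contains one arbitrary non-linear mechanism. An extension includes the discrete case (Theorem 2.8).

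Our second contribution is a strong completeness theorem (Theorem 2.10). The non-linear part of the model is fixed and need not be generic. Only linear coefficients and noise parameters vary, and these do not affect the criterion. For these families the theorem decides the conjecture of [7]: almost every member is σ-faithful if γ- and σ-separation agree, and otherwise no member is.

The longer proofs are in the Supplementary Material.

## 2 THEORY

### 2.1 MODULAR STRUCTURAL CAUSAL MODELS AND GAIN SETS

Let $G^+$ be a finite directed graph without self-loops on $V^+=U\,\dot\cup\,V$. The nodes of $V$ are observed. The nodes of $U$ are latent and have no parents. The *family* of $v$ is $\mathrm{Fa}(v):=\{v\}\cup\mathrm{Pa}(v)$, and we put
$$\mathrm{Fa}(S):=\bigcup_{v\in S}\mathrm{Fa}(v),\qquad \mathrm{In}(S):=\mathrm{Fa}(S)\setminus S.$$
A *loop* is a non-empty set $S\subseteq V$ that induces a strongly connected subgraph; singletons count. A *component* is a maximal loop. All spaces are standard Borel and all maps are measurable.

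**Definition 2.1 (mSCM, [6, 7]).** An *mSCM* on $G^+$ consists of spaces $\mathcal X_v$ for $v\in V^+$, independent random variables $(X_u)_{u\in U}$, and a map $g_S:\mathcal X_{\mathrm{In}(S)}\to\mathcal X_S$ for every loop $S$. The maps are *compatible*: for loops $S'\subseteq S$,
$$x_S=g_S(x_{\mathrm{In}(S)})\implies x_{S'}=g_{S'}(x_{\mathrm{In}(S')}).$$
The observed variables are defined by $X_S:=g_S(X_{\mathrm{In}(S)})$, with $S$ running through the components in topological order.

We write $g_v$ for $g_{\{v\}}$. The normalisation of the latent nodes in [7] is not needed here. A loop $S$ is *uniquely solvable* if, for every input, $g_S(x_{\mathrm{In}(S)})$ is the only solution of the equations $x_v=g_v(x_{\mathrm{Pa}(v)})$, $v\in S$. Definition 2.1 does not require this.

**Definition 2.2 (Gain set).** Let $S$ be a loop and $\Gamma\subseteq\mathrm{Fa}(S)$, with $\mathcal X_u$ Euclidean for all $u\in S\setminus\Gamma$. We call $\Gamma$ a *gain set* of $S$ if there are a measurable set $R\subseteq\mathcal X_\Gamma$ and maps into Euclidean spaces
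$$F_v(x)=L_v(x_{\Gamma\setminus S})\,x_{S\setminus\Gamma}+\varphi_v(x_\Gamma)+\psi_v(x_{\mathrm{In}(S)}),\qquad v\in S,\tag{1}$$
such that:

1. the matrix $L_v$ and the maps $\varphi_v,\psi_v$ depend only on coordinates in $\mathrm{Fa}(v)$, and the columns of $L_v$ for nodes outside $\mathrm{Fa}(v)$ are zero;
2. $x_S=g_S(x_{\mathrm{In}(S)})$ holds if and only if $x_\Gamma\in R$ and $F_v(x)=0$ for all $v\in S$.

**Lemma 2.3 (see Section A).**

1. $\mathrm{Fa}(S)$ is a gain set of every loop $S$.
2. Let $S$ be uniquely solvable, with $\mathcal X_v$ Euclidean for $v\in S$. Let $\Gamma$ be the set of nodes $w$ such that some increment $g_v(x+h)-g_v(x)$, with $v\in S$ and $h$ supported on $S$, depends on $x_w$. Then $\Gamma$ is a gain set.

We call the set in part 2 the *canonical gain set*. For smooth mechanisms, let $J_S:=(\partial_u g_v)_{v,u\in S}$. The increments are line integrals of $J_S$, and $J_S$ is a limit of scaled increments. The canonical gain set is therefore
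$$\{w:\ \partial_wJ_S\not\equiv0\}.$$
Table 1 lists gain sets obtained directly from (1).

**Table 1:** Gain sets of a uniquely solvable loop $S$ with Euclidean spaces.

| Mechanisms $g_v$, $v\in S$ | A gain set |
|---|---|
| arbitrary | $\mathrm{Fa}(S)$ |
| $f_v(x_{\mathrm{Pa}(v)\cap V})+\psi_v(x_{\mathrm{Pa}(v)\cap U})$ | $\mathrm{Fa}(S)\cap V$ |
| $f_v(x_{\mathrm{Pa}(v)\cap S})+\psi_v(x_{\mathrm{Pa}(v)\setminus S})$ | $S$ |
| affine in $x_S$, with slopes depending on $x_M$, $M\subseteq\mathrm{In}(S)$ | $M$ |
| affine in $x_S$, with constant slopes | $\emptyset$ |

### 2.2 γ-SEPARATION IN GAIN GRAPHS

Throughout, $A,B,Z\subseteq V$ are pairwise disjoint. Nothing is lost: nodes of $Z$ can be dropped from $A$ and $B$, and sets that meet outside $Z$ are never separated.

A walk, which may repeat nodes, is *d-open* given $Z$ if its colliders lie in $Z$ and its other nodes lie outside $Z$. For a *σ-open* walk we also allow an interior non-collider to lie in $Z$, provided each edge of the walk pointing out of it at that position ends in its own component. Two sets are *separated* if no open walk joins them, and *connected* otherwise. We work in $G^+$. By [7, Theorem 2.20], this gives the same σ-separations as the induced mixed graph on $V$.

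**Definition 2.4 (Gain graph, γ-separation).** Let a set $\Gamma_S\subseteq\mathrm{Fa}(S)$ be given for every component $S$. The *gain graph* $G^\gamma$ arises from $G^+$ by adding, for each $S$, a childless *gain node* $S^*$ with parents $\Gamma_S$. Put
$$Z^\gamma:=Z\cup\{S^*:\ |S\cap Z|\ge2\}.$$
We say that $A$ and $B$ are *γ-separated* by $Z$, written $A\perp^\gamma B\mid Z$, if they are d-separated by $Z^\gamma$ in $G^\gamma$.

In words, conditioning on two nodes of a component also conditions on its gain.

**Proposition 2.5 (see Section A).** We have
$$A\perp^\sigma B\mid Z\implies A\perp^\gamma B\mid Z\implies A\perp^d B\mid Z.$$
The first implication is an equivalence if $\Gamma_S=\mathrm{Fa}(S)$ for all $S$. The second is an equivalence if all $\Gamma_S$ are empty.

**Theorem 2.6 (γ-Separation criterion, see Section B).** Take any mSCM and any gain sets $\Gamma_S$ of its components. Then
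$$A\perp^\gamma B\mid Z\implies X_A\perp\!\!\!\perp X_B\mid X_Z.$$

The choice $\Gamma_S=\mathrm{Fa}(S)$ is always available and gives [7, Theorem 2.14]. Smaller gain sets can give strictly more independences (Section 4). Perfect interventions produce mSCMs, so the theorem covers interventional distributions as well.

**Corollary 2.7.** Suppose that every component $S$ with $|S|\ge2$ is uniquely solvable and has Euclidean spaces. Suppose that all its mechanisms, with at most one exception, are affine in $x_S$ with constant slopes. Then d-separation implies conditional independence, whatever the distributions of the latent variables.

*Proof.* Every component has a gain set contained in a single family, by Lemma 2.3. By Lemma A.1, such sets give the same separations as empty ones. ∎

Discrete variables allow a further refinement.

**Theorem 2.8 (Discrete nodes cut loops, see Section B).** Let $C\subseteq V$ consist of nodes with countable spaces, and assume that the components meeting $C$ are uniquely solvable. Call the maximal loops contained in $V\setminus C$ *blocks*. Then Theorem 2.6 also holds when the gain sets and gain nodes are attached to the blocks instead of the components.

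For $C=V$ there are no gain nodes, and we recover d-separation for uniquely solvable discrete mSCMs.

### 2.3 STRONG COMPLETENESS

In this subsection all spaces are $\mathbb R$. We consider maps $g:\mathbb R^{V^+}\to\mathbb R^{V^+}$ whose coordinate $g_v$ depends only on $x_{\mathrm{Pa}(v)}$.

**Definition 2.9 (Regular mechanisms).** Such a map is *regular* if:

1. it is real-analytic and $|g(x)|/(1+|x|)$ is bounded;
2. for every component $S$, the matrix $J_S$ has bounded first derivatives and $\sup_x\|J_S(x)\|_\infty<1$.

Here $\|\cdot\|_\infty$ is the maximal absolute row sum. For example, tanh networks of any depth with small enough weights are regular.

Fix a regular $f$. Let $\mathcal O$ be the set of matrices $\Theta=(\theta_{vu})$, supported on the edges $u\to v$ of $G^+$, for which $g(x):=f(x)+\Theta x$ is regular. It is an open neighbourhood of $0$. Consider the models
$$X_v=f_v(X_{\mathrm{Pa}(v)})+\sum_{u\in\mathrm{Pa}(v)}\theta_{vu}X_u+E_v,\qquad E_v\sim\mathcal N(\mu_v,1/\tau_v),\qquad v\in V^+,\tag{2}$$
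with independent $E_v$. The latent variables $X_u$ may enter non-linearly.

Every loop is contractive, so (2) is an mSCM with uniquely solvable loops [7, Theorem 4.1]. The private noise nodes $E_v$ lie in no canonical gain set and affect no separation, so we leave them out of the graph. The canonical gain sets depend on $f$ alone.

For $I\subseteq V$, the intervention $\mathrm{do}(I)$ deletes the edges into $I$ and sets $X_v=E_v$ for $v\in I$. We write $\perp^\gamma_I$ for γ-separation with the canonical gain sets of the intervened model.

**Theorem 2.10 (Strong γ-completeness, see Section C).** Let $f$ be regular. For all $(\Theta,\mu,\tau)$ outside a relatively closed Lebesgue null subset of $\mathcal O\times\mathbb R^{V^+}\times(0,\infty)^{V^+}$, and for all $I,A,B,Z$,
$$A\perp^\gamma_I B\mid Z\iff X_A\perp\!\!\!\perp X_B\mid X_Z\ \text{ under }\mathrm{do}(I).$$

**Corollary 2.11.**

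1. If γ- and σ-separation agree for $f$, then almost every model (2) is σ-faithful. Otherwise none is.
2. Every choice of sets $\Gamma_S\subseteq\mathrm{Fa}(S)$, for the components with $|S|\ge2$, is canonical for some regular $f$. Hence no valid criterion that uses only the graph and the gain sets is stronger than Theorem 2.6.

*Proof.* Part 1 follows from Proposition 2.5 and Theorems 2.6 and 2.10.

For part 2, start from $f=0$ and choose a child $v\in S$ of each $w\in\Gamma_S$. If $w\in S$, add $\delta\tanh(x_w)$ to $f_v$. Otherwise add $\delta x_u\tanh(x_w)$, where $u\in S$ is a parent of $v$. For small $\delta>0$ the result is regular, and $J_S$ depends on exactly the coordinates in $\Gamma_S$. ∎

## 3 ALGORITHM

The new criterion is d-separation in a slightly larger graph, so existing tools apply.

**Corollary 3.1.** Given the gain sets, γ-separation can be decided in time linear in the size of $G^+$. Two nodes $a,b$ are γ-separated by $Z$ if and only if they are non-adjacent after conditioning $G^\gamma$ on $Z^\gamma$ and marginalising all remaining nodes other than $a,b$, in any order.

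*Proof.* We have $\sum_S|\Gamma_S|\le\sum_{v\in V}|\mathrm{Fa}(v)|$, so $G^\gamma$ has linear size. Open walks are found by a search over pairs consisting of a node and the direction of the last edge. The second claim is [7, Corollary 2.21] for $G^\gamma$ with singleton σ-classes, where the two operations are those of [8]. ∎

**Remark 3.2.** One can replace σ- by γ-separation in the loss function of [7, 8] and optimise over graphs together with gain sets for each experiment. If the inputs are correct and the model is faithful to its gain graphs, the true candidate has loss zero. Every feature shared by all candidates of loss zero is then true. This faithfulness assumption is weaker than σ-faithfulness, and it holds almost everywhere in every family (2). The larger search space may identify fewer features. We have not implemented this procedure.

## 4 EXAMPLES

**Example 4.1 (Four-cycle).** Let $X_i=f_i(X_{i-1})+E_i$ on the cycle $1\to2\to3\to4\to1$, with contractions $f_i$ and independent noise, as in [7, Example 2.17]. Given $\{2,4\}$, the nodes $1$ and $3$ are d-separated but σ-connected.

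The canonical gain set is $\{i-1: f_i\text{ is not affine}\}$. So $1\perp^\gamma3\mid\{2,4\}$ holds exactly when $f_2$ or $f_4$ is affine. In that case $X_1\perp\!\!\!\perp X_3\mid X_2,X_4$ for every noise distribution, even if the other three mechanisms are non-linear. If neither is affine and $f$ is regular, this independence fails for almost all parameters in (2).

**Example 4.2 (Neural networks).** The contractive networks of [7, Section C] have mechanisms $x_v=h(\sum_k a_{vk}x_k+b_v)$, where the sum includes the latent parents. Let $h$ be continuous and injective, for instance tanh. The equation is then equivalent to
$$x_v\in h(\mathbb R),\qquad h^{-1}(x_v)-\sum_ka_{vk}x_k-b_v=0,$$
with $h^{-1}$ extended by zero. Hence $S$ is a gain set of every component $S$, on any graph.

On $a\to1\rightleftarrows2\leftarrow b$ with private noise, Theorem 2.6 gives $X_a\perp\!\!\!\perp X_b\mid X_1,X_2$, although $a$ and $b$ are σ-connected given $\{1,2\}$. No such network is σ-faithful on this graph, whatever its weights and noise distributions. For smooth models with densities, this instance is covered by [4, Theorem 4].

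## 5 CONCLUSION

We refined σ-separation by recording which variables change the gain of each component. The resulting criterion is valid in every mSCM. It describes the conditional independences exactly for almost every linear perturbation of any regular model with generic Gaussian noise. Completeness is proved only in that real-valued setting, and we do not claim it for the discrete refinement of Theorem 2.8. That question and the practical estimation of gain sets remain open.

# SUPPLEMENTARY MATERIAL

## A GAIN SETS AND GAIN GRAPHS

*Proof of Lemma 2.3.* For part 1, take $F_v=0$ and let $R$ be the graph of $g_S$.

For part 2, write $y=x_{S\setminus\Gamma}$, $z=x_{S\cap\Gamma}$ and $s=x_{\mathrm{In}(S)}$. Then
$$g_v(y,z,s)=g_v(0,0,s)+\big[g_v(y,0,s)-g_v(0,0,s)\big]+\big[g_v(y,z,s)-g_v(y,0,s)\big].$$
An increment depends on its base point only through the coordinates in $\Gamma$. So the second bracket is a function of $x_\Gamma$, and the first is a function $\ell(y,x_{\Gamma\setminus S})$.

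The base points $(y',0,s)$ and $(0,0,s)$ agree on $\Gamma$, so $\ell(y+y',\cdot)-\ell(y',\cdot)=\ell(y,\cdot)$. A measurable additive map between Euclidean spaces is linear. Thus $F_v:=x_v-g_v$ has the form (1), where $x_v$ joins the second summand if $v\in\Gamma$ and the first otherwise. All terms involve only $\mathrm{Fa}(v)$. Unique solvability gives condition 2 with $R=\mathcal X_\Gamma$. ∎

Fix $A,B,Z$, and let $W$ be the set of ancestors of $A\cup B\cup Z$ in $G^+$, including these nodes themselves. On $W\setminus Z$, take the equivalence relation generated by lying in a common family $\mathrm{Fa}(v)$ with $v\in W$. Its classes are the *islands*. Two distinct islands are *linked* if some $\Gamma_S$ with $S\subseteq W$ meets both.

**Lemma A.1.** The sets $A$ and $B$ are γ-connected given $Z$ if and only if there are islands $K_0,\dots,K_k$, with $k\ge0$, such that $K_0$ meets $A$, $K_k$ meets $B$, and consecutive islands are linked. The same holds with blocks in place of components.

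*Proof.* We use the moralisation criterion [11], which also holds for cyclic directed graphs [16, Section 2]. It states that d-separation is equivalent to separation in the undirected graph obtained by restricting to the ancestors of the three sets and making each family a clique.

If $S$ meets $Z$, then $\Gamma_S\subseteq W$. So the ancestors of $A\cup B\cup Z^\gamma$ in $G^\gamma$ form the set $W\cup Z^\gamma$. After deleting $Z^\gamma$, the moral graph is the union of the cliques $\mathrm{Fa}(v)\setminus Z$ for $v\in W$, and $\Gamma_S\setminus Z$ for $|S\cap Z|\ge2$.

It remains to show that a loop $S\subseteq W$ with $|S\cap Z|\le1$ links no islands. Choose $c\in S$, with $c\in Z$ if possible. For $v\in S$, take a directed path $v=v_0\to\dots\to v_j=c$ in $S$ without repetitions. For $i<j$, the node $v_i$ lies outside $Z$ and in both $\mathrm{Fa}(v_i)$ and $\mathrm{Fa}(v_{i+1})$. So $\mathrm{Fa}(v)\setminus Z$ lies in the same island as $\mathrm{Fa}(c)\setminus Z$. Hence $\mathrm{Fa}(S)$ meets at most one island. ∎

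*Proof of Proposition 2.5.* A walk that is d-open in $G^+$ given $Z$ is d-open in $G^\gamma$ given $Z^\gamma$. If all $\Gamma_S$ are empty, the gain nodes are isolated. This proves the claims about d-separation.

Take a walk from $A$ to $B$ that is d-open in $G^\gamma$ given $Z^\gamma$. A gain node occurs on it as $w\to S^*\leftarrow w'$, where $w,w'\in\mathrm{Fa}(S)\setminus Z$ and $S$ contains some $c\in Z$. Replace this segment by $w\to\dots\to c\leftarrow\dots\leftarrow w'$, with all interior nodes in $S$. The resulting walk is σ-open in $G^+$.

Conversely, let $\Gamma_S=\mathrm{Fa}(S)$ for all $S$ and take a σ-open walk from $A$ to $B$. Each of its nodes is an ancestor of a collider or an endnode, so it lies in $W$. Let $w,w'$ be successive nodes of the walk among those outside $Z$. If they are neighbours on the walk, they share a family. Otherwise the nodes between them lie in $Z$. Every edge of the walk with its tail in $Z$ stays within a component. So these nodes lie in one component $S$, and $w,w'\in\mathrm{Fa}(S)$. Lemma A.1 now gives a γ-connection. ∎

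## B THE γ-SEPARATION CRITERION FOR MSCMS

We use the following fact. If $\xi,\eta$ are Borel maps between standard Borel spaces and $\xi$ is constant on the fibres of $\eta$, then $\xi$ is $\sigma(\eta)$-measurable. Indeed, for a Borel set $H$, the images of $\{\xi\in H\}$ and $\{\xi\notin H\}$ under $\eta$ are disjoint analytic sets. By Lusin's separation theorem [9, Theorem 14.7], some Borel set contains the first and avoids the second.

**Proposition B.1.** Let $W=P\,\dot\cup\,Z\,\dot\cup\,Q\subseteq V^+$ be closed under taking parents; here $Z$ may contain latent nodes. Suppose that no family $\mathrm{Fa}(v)$ with $v\in W$, and no gain set $\Gamma_S$ with $S\subseteq W$, meets both $P$ and $Q$. Then $X_P\perp\!\!\!\perp X_Q\mid X_Z$.

*Proof.* The claim holds for the nodes in $W\cap U$, which are independent. We add the components of $W$ in topological order.

Let $S$ be the next component. Write $p,c,q$ for the coordinates already added that lie in $P,Z,Q$, respectively. Write $p',z,y$ for the coordinates in $S\cap P$, $S\cap Z$, $S\cap Q$. We use the same letters for the random variables. By induction, $p\perp\!\!\!\perp q\mid c$.

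By symmetry we may assume $\Gamma_S\cap Q=\emptyset$. Then $y$ ranges over a Euclidean space. If $v\in S$ and $\mathrm{Fa}(v)$ meets $Q$, then $\mathrm{Fa}(v)\subseteq Q\cup Z$ and $\mathrm{Fa}(v)\cap\Gamma_S\subseteq Z$. Stacking the equations $F_v=0$ of these nodes therefore gives
$$L(c)\,y+\varphi(c,z)+\psi(c,q)=0.\tag{3}$$
The other equations and the condition $x_{\Gamma_S}\in R$ involve no node of $Q$. They can be written as
$$(p,c,p',z)\in R'.\tag{4}$$
For every $(p,c,q)$, the system (3), (4) has exactly one solution $(p',z,y)$, namely the value of $g_S$.

The matrix $L(c)$ is injective, since adding a kernel vector to $y$ preserves both conditions. So
$$L^+:=(L^\top L)^{-1}L^\top,\qquad \Pi:=\mathrm{Id}-LL^+$$
are measurable functions of $c$. If $y$ is empty, then $\Pi=\mathrm{Id}$. Define
$$T:=\Pi(c)\,\psi(c,q).$$
Equation (3) is equivalent to the pair
$$T=-\Pi(c)\,\varphi(c,z),\tag{5}$$
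$$y=-L^+(c)\big(\varphi(c,z)+\psi(c,q)\big).\tag{6}$$
Every solution $(p',z)$ of (4) and (5) extends through (6) to a solution of the whole system. So $(p',z)$ is the unique solution of (4) and (5), and it depends on $(p,c,q)$ only through $(p,c,T)$. By the fact above, this dependence is measurable.

We now argue in four steps.

1. Since $T$ is a function of $(c,q)$, weak union gives $p\perp\!\!\!\perp q\mid c,T$.
2. Since $(p',z)$ is a function of $(p,c,T)$, we get $(p,p',z)\perp\!\!\!\perp q\mid c,T$. Weak union gives $(p,p')\perp\!\!\!\perp q\mid c,z,T$.
3. By (5), $T$ is a function of $(c,z)$. Hence $(p,p')\perp\!\!\!\perp q\mid c,z$.
4. By (6), $y$ is a function of $(q,c,z)$. Hence $(p,p')\perp\!\!\!\perp(q,y)\mid c,z$.

This completes the induction. ∎

*Proof of Theorem 2.6.* Let $P$ be the union of the islands that meet $A$ or can be reached from one of those through links. Put $Q:=W\setminus(P\cup Z)$. By Lemma A.1, $B\subseteq Q$, and Proposition B.1 applies. ∎

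The next proof cuts the discrete nodes and restores their equations by reweighting. This device is related to the argument of [15] and to the post-selection construction of [5].

*Proof of Theorem 2.8.* Define $P$ and $Q$ as above, using blocks, and put $C':=C\cap W$. Let $\mathbb P'$ be the law of $X_W$ after setting the $X_v$, $v\in C'$, to new independent variables with strictly positive mass functions $\pi_v$. Treat these nodes as latent. The components in $W$ are then the blocks, so Proposition B.1 gives $X_P\perp\!\!\!\perp X_Q\mid X_Z$ under $\mathbb P'$.

Fix the values of the original latent variables. Let $x(d)$ be the configuration on $W$ obtained by setting $x_{C'}=d$. By compatibility, $x(X_{C'})=X_W$, and this configuration satisfies the equations $x_v=g_v(x_{\mathrm{Pa}(v)})$ for $v\in C'$.

Conversely, suppose $x(d)$ satisfies these equations. Then it satisfies $x_S=g_S(x_{\mathrm{In}(S)})$ for every original component $S\subseteq W$. If $S$ avoids $C$, this holds because $S$ is a block. Otherwise it follows from compatibility and unique solvability. So $x(d)=X_W$.

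Thus exactly one $d$ satisfies the equations. Summing over $d$ shows that the original law of $X_W$ has the density
$$\prod_{v\in C'}\frac{\mathbf 1\{x_v=g_v(x_{\mathrm{Pa}(v)})\}}{\pi_v(x_v)}$$
with respect to $\mathbb P'$. No family meets both $P$ and $Q$, so this density is a function of $(x_P,x_Z)$ times a function of $(x_Q,x_Z)$. The conditional law of $(X_P,X_Q)$ given $X_Z$ therefore remains a product. ∎

## C PROOF OF STRONG COMPLETENESS

Given $X_Z$, the islands interact only through the Jacobian determinant. We show that dependence passes through each link (Lemma C.3) and through each island (Lemma C.5). We then propagate it along a shortest chain by making the noise small on one island at a time.

### C.1 REDUCTION TO ONE ANALYTIC FUNCTION

**Lemma C.1.** Let $g=f+\Theta$ be regular and put $r(x):=x-g(x)$.

1. The map $r$ is a diffeomorphism with Jacobian determinant $D=\prod_SD_S$, where $D_S:=\det(\mathrm{Id}-J_S)$.
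2. Each $D_S$ depends only on $x_{\Gamma_S}$, lies between two positive constants, and has bounded first derivatives.
3. We have $|x|\le c_1(1+|r(x)|)$, with $c_1$ locally uniform in $\Theta$.
4. For each $m$ there is $c_2>0$ such that $|r(x)-r(m)|\ge c_2|x-m|$ for all $x$.

*Proof.* Banach's fixed point theorem, applied to the components in order, shows that $r$ is bijective. Its derivative is block triangular, with diagonal blocks $\mathrm{Id}-J_S$ and entries $1$ for the latent nodes. Let $\lambda<1$ bound all $\|J_S\|_\infty$. The eigenvalues of $J_S$ have modulus at most $\lambda$, so $(1-\lambda)^{|S|}\le D_S\le(1+\lambda)^{|S|}$. Together with regularity, this gives parts 1 and 2.

In the maximum norm,
$$|x_S|\le|r(x)|+\lambda|x_S|+\mathrm{const}\cdot(1+|x_{\mathrm{In}(S)}|),$$
and induction over the components gives part 3. The bound in part 4 holds near $m$ because $r'(m)$ is invertible, and far from $m$ by part 3. On the remaining compact set it holds because $r$ is injective. ∎

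One implication of Theorem 2.10 is Theorem 2.6. For the other, there are finitely many choices of $I,A,B,Z$, and γ-connected sets contain a γ-connected pair of nodes. Intervening and deleting non-ancestors both preserve regularity. So it suffices to treat $I=\emptyset$ and one γ-connected pair $a,b$ given $Z$, where every node is an ancestor of $\{a,b\}\cup Z$.

By analyticity there is a point $m$ with
$$\partial_wJ_S(m)\ne0\qquad\text{for all }S\text{ and all }w\in\Gamma_S.$$
These matrices do not depend on $\Theta$. For bounded $\phi$, put
$$\langle\phi\rangle:=\int\phi(x)\,D(x)\exp\Big(-\tfrac12\sum_v\tau_v(r_v(x)-\mu_v)^2\Big)\,dx_{V^+\setminus Z}\ \bigg|_{x_Z=m_Z},$$
and define
$$\Psi(\Theta,\mu,\tau):=\langle1\rangle\langle\tanh x_a\,\tanh x_b\rangle-\langle\tanh x_a\rangle\langle\tanh x_b\rangle.$$
By change of variables, $\Psi/\langle1\rangle^2$ is the conditional covariance of $\tanh X_a$ and $\tanh X_b$ at $X_Z=m_Z$.

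Lemma C.1 gives Gaussian bounds on the integrands. These are locally uniform in $x_Z$, in $\Theta$, and in complex $(\mu,\tau)$ with $\operatorname{Re}\tau_v>0$. This has two consequences.

- The conditional covariance is continuous in $x_Z$. Since $X_Z$ has a positive density, $X_a\perp\!\!\!\perp X_b\mid X_Z$ forces $\Psi=0$.
- The function $\Psi$ is continuous, and it is real-analytic in $(\mu,\tau)$.

A non-zero real-analytic function on a connected open set vanishes only on a null set. This is the usual last step in proofs of generic faithfulness [12, 1]. By Fubini's theorem, Theorem 2.10 follows from the next statement.

**Proposition C.2.** For almost every $\Theta\in\mathcal O$ there are $\mu,\tau$ with $\Psi(\Theta,\mu,\tau)\ne0$.

### C.2 GENERIC LINEAR COEFFICIENTS

**Lemma C.3.** Let $S$ be a component with $|S|\ge2$. On the space of matrices $Y$ supported on the edges within $S$, put $\Delta_S(Y):=\det(\mathrm{Id}-Y)$. For any non-zero $N,N'$ in this space, the second directional derivative $\partial_N\partial_{N'}\log\Delta_S$ is a non-constant rational function.

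*Proof.* Write $\Delta=\Delta_S$ and $M=(\mathrm{Id}-Y)^{-1}$. The power series of $M_{uv}$ is the sum of the edge monomials of all directed walks from $v$ to $u$. It is non-zero by strong connectivity. For edges $u\to v$ and $u'\to v'$ we have
$$\frac{\partial\log\Delta}{\partial Y_{vu}}=-M_{uv},\qquad\frac{\partial^2\log\Delta}{\partial Y_{vu}\,\partial Y_{v'u'}}=-M_{uv'}M_{u'v}\not\equiv0.\tag{7}$$
The monomial of a walk with distinct endnodes determines its start and end, by comparing in- and out-degrees. So the functions $M_{uv}$ with $u\ne v$ are linearly independent. Hence $\partial_N\Delta$ and $\partial_{N'}\Delta$ are non-zero polynomials.

Next, $\Delta$ is irreducible. It has degree at most one in each variable, so in a factorisation into two non-constant polynomials the factors would involve disjoint sets of variables. A mixed derivative in (7) would then vanish.

Finally, if $\partial_N\partial_{N'}\log\Delta$ were a constant $\kappa$, then
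$$\partial_N\Delta\cdot\partial_{N'}\Delta=\Delta\,(\partial_N\partial_{N'}\Delta-\kappa\Delta).$$
The irreducible polynomial $\Delta$ would divide a non-zero polynomial of smaller degree, which is impossible. ∎

Put $\Lambda:=g'(m)=f'(m)+\Theta$. For every set $K$, the matrix $\mathrm{Id}-\Lambda_{KK}$ is invertible, because $\Lambda_{KK}$ is block triangular with diagonal blocks of norm less than one. We write $e_w$ for coordinate vectors.

**Lemma C.4.** The following hold for almost every $\Theta$.

1. Let $K$ be an island and $w\in K$. Suppose there is a directed path from $w$ to $t$, possibly of length zero, whose nodes other than $t$ lie in $K$. Then the $w$-entry of the following row vector is non-zero:
$$e_t^\top(\mathrm{Id}-\Lambda_{KK})^{-1}\ \text{ if }t\in K,\qquad\Lambda_{tK}(\mathrm{Id}-\Lambda_{KK})^{-1}\ \text{ if }t\notin K.$$
2. If $K$ and $K'$ are linked, then the $K\times K'$ block of the Hessian of $\log D$ at $m$ is non-zero.

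*Proof.* In each case we find an entry that is a non-zero rational function of $\Lambda$. In part 1, its power series is a non-empty sum of monomials of walks.

In part 2, choose $w\in K$ and $w'\in K'$ in a common gain set $\Gamma_{S_0}$. No family contains both nodes, so $\partial_w\partial_{w'}J_S=0$ for every $S$. Put $N_S:=\partial_wJ_S(m)$ and $N_S':=\partial_{w'}J_S(m)$. The chain rule gives
$$\partial_w\partial_{w'}\log D(m)=\sum_{S:\,|S|\ge2}\big(\partial_{N_S}\partial_{N'_S}\log\Delta_S\big)(\Lambda_{SS}).$$
The summands involve disjoint sets of variables. The summand for $S_0$ is non-constant, by Lemma C.3 and the choice of $m$. So the sum is not identically zero. ∎

From now on, fix such a $\Theta$ and put $\mu:=r(m)$.

### C.3 DEPENDENCE WITHIN AN ISLAND

For an island $K$, let $\mathcal R(K):=\{v:\mathrm{Fa}(v)\cap K\ne\emptyset\}$. These sets are pairwise disjoint, and $K\subseteq\mathcal R(K)\subseteq K\cup Z$. With $x_Z=m_Z$, the function $r_v$ for $v\in\mathcal R(K)$ depends only on $x_K$. The conditional law at $X_Z=m_Z$ is therefore proportional to
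$$D(x)\prod_K\nu_K(dx_K),\qquad\nu_K(dx_K)\propto\exp\Big(-\tfrac12\sum_{v\in\mathcal R(K)}\tau_v\big(r_v(x)-r_v(m)\big)^2\Big)dx_K.\tag{8}$$
Each probability measure $\nu_K$ has its own parameters $\tau^K:=(\tau_v)_{v\in\mathcal R(K)}$. Define
$$\rho_v:=\nabla_{x_K}r_v(m),\qquad\Sigma_K:=\Big(\sum_{v\in\mathcal R(K)}\tau_v\rho_v\rho_v^\top\Big)^{-1}.$$
The vectors $\rho_w$, $w\in K$, are the rows of $\mathrm{Id}-\Lambda_{KK}$. They form a basis, so $\Sigma_K$ exists.

**Lemma C.5.** Let $\alpha,\beta\in\mathbb R^K$ be non-zero. If $a\in K$, assume that $\alpha$ is a multiple of $e_a$. If $b\in K$, assume that $\beta$ is a multiple of $e_b$. Then $\alpha^\top\Sigma_K\beta\ne0$ for some positive $\tau^K$.

*Proof.* Let $(\xi_j)$ be the list consisting of $\alpha$, $\beta$ and the $\rho_v$, $v\in\mathcal R(K)$. For $z\in\mathcal R(K)\cap Z$ we have $\rho_z^\top=-\Lambda_{zK}$, which is non-zero by Lemma C.4. So all members of the list are non-zero. For positive weights $s_j$, put
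$$\widetilde\Sigma(s):=\Big(\sum_js_j\xi_j\xi_j^\top\Big)^{-1}.$$
Write $\xi_i\sim\xi_j$ if the rational function $\xi_i^\top\widetilde\Sigma\xi_j$ is not identically zero. This relation is reflexive and symmetric. It is transitive because
$$\frac{\partial}{\partial s_j}\,\xi_i^\top\widetilde\Sigma\xi_l=-(\xi_i^\top\widetilde\Sigma\xi_j)(\xi_j^\top\widetilde\Sigma\xi_l).$$
Different classes are orthogonal for the inner product $\widetilde\Sigma(s)$, so their spans form a direct sum. Consequently, a member of the list is equivalent to every basis vector $\rho_w$, $w\in K$, that has a non-zero coefficient in its expansion. The coefficients of $\xi$ are the entries of $\xi^\top(\mathrm{Id}-\Lambda_{KK})^{-1}$.

We show that there is only one class. Call the nodes of $\mathcal R(K)\cap Z$ and of $K\cap\{a,b\}$ *terminals*. Associate $\rho_z$ with a terminal $z\in Z$, $\alpha$ with $a$, and $\beta$ with $b$.

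Every $w\in K$ has a directed path to $\{a,b\}\cup Z$. Stopped at its first node in that set, the path runs through $K$ and ends at a terminal. By Lemma C.4, $\rho_w$ is equivalent to the vector of every terminal that $w$ reaches through $K$.

For $v\in\mathcal R(K)$, all nodes of $\mathrm{Fa}(v)\cap K$ reach a common terminal: $v$ itself if $v\in Z$, and otherwise any terminal reached from $v$. Their basis vectors are thus equivalent. Since $K$ is an island, all basis vectors are equivalent, and hence so is the whole list.

In particular, $\alpha^\top\widetilde\Sigma(s)\beta\ne0$ for some positive $s$. For a positive definite matrix $H$ and a scalar $t>0$,
$$(H+t\alpha\alpha^\top)^{-1}\alpha=\frac{H^{-1}\alpha}{1+t\,\alpha^\top H^{-1}\alpha}.$$
So removing $\alpha$, and likewise $\beta$, from the list multiplies $\alpha^\top\widetilde\Sigma\beta$ by a positive number. What remains is $\alpha^\top\Sigma_K\beta$. ∎

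**Lemma C.6 (Laplace's method).** Fix $\tau^K$ and a bounded, continuous, positive function $\omega$ on $\mathbb R^K$. Let $\nu^\varepsilon$ be the probability measure proportional to $\omega\nu_K$, where $\nu_K$ has parameters $\tau^K/\varepsilon^2$. As $\varepsilon\to0$, it converges weakly to the point mass at $m_K$. If $\phi,\chi$ are bounded, and differentiable at $m_K$, then
$$\varepsilon^{-2}\operatorname{Cov}_{\nu^\varepsilon}(\phi,\chi)\longrightarrow\nabla\phi(m_K)^\top\Sigma_K\nabla\chi(m_K),$$
with $\Sigma_K$ computed from $\tau^K$.

*Proof.* Substitute $x_K=m_K+\varepsilon y$. The unnormalised density of $y$ converges pointwise to $\omega(m_K)\exp(-y^\top\Sigma_K^{-1}y/2)$. Apply Lemma C.1(4) to points that differ from $m$ only on $K$. It bounds this density by a constant times $e^{-c|y|^2}$ for some $c>0$, uniformly in $\varepsilon$.

The quotient $(\phi(m_K+\varepsilon y)-\phi(m_K))/\varepsilon$ converges to $\nabla\phi(m_K)^\top y$ and is bounded by a constant times $|y|$. The same holds for $\chi$. Dominated convergence gives both claims. ∎

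### C.4 PROPAGATION ALONG A CHAIN

*Proof of Proposition C.2.* By Lemma A.1, choose a shortest chain of linked islands $K_0,\dots,K_k$ with $a\in K_0$ and $b\in K_k$. Write $x_i,m_i,\nu_i$ for $x_{K_i},m_{K_i},\nu_{K_i}$.

*Step 1: freezing the other islands.* In (8), replace $\nu_K$ by the point mass at $m_K$ for every island outside the chain. Since the chain is shortest, each gain set meets at most two of its islands, and if it meets two they are consecutive. Grouping the factors $D_S$, we find that the frozen law is proportional to
$$\omega_0(x_0)\prod_{i=1}^k\Phi_i(x_{i-1},x_i)\prod_{i=0}^k\nu_i(dx_i).\tag{9}$$
The functions $\omega_0$ and $\Phi_i$ are smooth, lie between positive constants, and have bounded first derivatives. The matrix
$$H_i:=\nabla_{x_{i-1}}\nabla_{x_i}^\top\log\Phi_i(m_{i-1},m_i)$$
is the $K_{i-1}\times K_i$ block of the Hessian of $\log D$ at $m$. It is non-zero by Lemma C.4.

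Put $h_0(x_0):=\tanh x_a$ and define recursively
$$\omega_i(x_i):=\int\omega_{i-1}\,\Phi_i(\cdot,x_i)\,d\nu_{i-1},\qquad h_i(x_i):=\frac1{\omega_i(x_i)}\int h_{i-1}\,\omega_{i-1}\,\Phi_i(\cdot,x_i)\,d\nu_{i-1}.$$
These functions are bounded and continuously differentiable, and $\omega_i$ is bounded away from zero. They depend only on the parameters of $\nu_0,\dots,\nu_{i-1}$.

*Step 2: crossing the links.* We choose these parameters successively so that $\nabla h_i(m_i)\ne0$ for every $i$. For $i=0$ the gradient is a positive multiple of $e_a$.

Suppose that $\alpha:=\nabla h_{i-1}(m_{i-1})\ne0$. Choose $w\in K_i$ with $\beta:=H_ie_w\ne0$. Differentiation under the integral gives
$$\partial_wh_i(m_i)=\operatorname{Cov}\big(h_{i-1},\ \partial_w\log\Phi_i(\cdot,m_i)\big).$$
The covariance is taken under the probability measure proportional to $\omega_{i-1}\Phi_i(\cdot,m_i)\nu_{i-1}$. The two functions in it have gradients $\alpha$ and $\beta$ at $m_{i-1}$, and neither depends on $\tau^{K_{i-1}}$.

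The island $K_{i-1}$ does not contain $b$. It contains $a$ only if $i=1$, and then $\alpha$ is a multiple of $e_a$. So Lemma C.5 gives parameters with $\alpha^\top\Sigma_{K_{i-1}}\beta\ne0$. By Lemma C.6, dividing them by a sufficiently small $\varepsilon^2$ makes $\partial_wh_i(m_i)$ non-zero. Fix these parameters and continue.

*Step 3: the last island.* Under (9), the marginal law of $x_k$ is proportional to $\omega_k\nu_k$. The conditional mean of $\tanh x_a$ given $x_k$ is $h_k(x_k)$. Hence
$$\operatorname{Cov}(\tanh x_a,\tanh x_b)=\operatorname{Cov}(h_k,\tanh x_b).$$
Apply Lemmas C.5 and C.6 with $\alpha=\nabla h_k(m_k)$ and $\beta=\tanh'(m_b)\,e_b$. They give parameters of $\nu_k$ for which this covariance is non-zero. This includes the case $k=0$.

*Step 4: unfreezing.* Keep the parameters of the chain fixed, and set all remaining $\tau_v$ equal to $\varepsilon^{-2}$. As $\varepsilon\to0$, the measures $\nu_K$ outside the chain converge weakly to their point masses, by Lemma C.6. The functions $D$ and $\tanh$ are bounded and continuous, and $D$ is bounded away from zero. So the covariance under (8) converges to the non-zero covariance under (9). For small $\varepsilon$ we obtain $\Psi\ne0$.

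This proves Proposition C.2, and with it Theorem 2.10. ∎
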